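\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hd}{\mathcal{H}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Generic Uniqueness and Sampling Rates for the \\ First Principal Observable of Data on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A first principal observable of a metric measure space is a centered 1-Lipschitz function of largest variance. In dimension $m\geq 3$, Wasserstein stability shows that the empirical maximal variance of $n$ samples has expected error $O(n^{-1/m})$. We prove that the error is much smaller for a continuous positive density on a closed connected Riemannian manifold or a convex body of dimension $m \geq 2$, equipped with its geodesic distance. It is $O(n^{-1/2})$ for $m\leq 4$, it is $O(n^{-1/2}\log n)$ for $m=5$, and it has exact order $n^{-2/(m-1)}$ for $m\geq 6$. The same upper bounds hold for the variance lost by the empirical principal observable, provided that it is extended to new data as a signed distance function. For $m\geq 6$, no estimator loses a smaller order of variance uniformly over an $L_\infty$ neighborhood of the density. For a residual set of continuous positive densities, we also show that the first principal observable is unique up to sign and stable, and that the empirical maximal variance obeys a centered central limit theorem if and only if $m\leq 4$. The main geometric step bounds the size of the nodal set of the empirical principal observable by means of a monotonicity formula.
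\end{abstract}

\section{Introduction}

Principal observable analysis (POA), introduced by Karacam, Mio and Okutan \cite{kmo}, is a counterpart of principal component analysis for data in a compact metric space $(X,d)$. Linear functionals are replaced with the set $O(X)$ of 1-Lipschitz functions, called {\em observables}. A {\em first principal observable} of a probability measure $\mu$ is an observable of mean zero that attains
\begin{equation}
\lambda(\mu) := \max_{f\in O(X)} \sigma^2_\mu(f),
\end{equation}
where $\sigma_\mu^2$ denotes variance. In applications, $\mu$ is replaced with the empirical measure $\mu_n$ of $n$ independent samples. The variance is then maximized over an infinite-dimensional class using finitely many points, so one needs to know how much of the outcome is due to overfitting.

The stability theorems of \cite{kmo} bound the error in all variances at once by the Wasserstein distance $w_1(\mu_n,\mu)$. For a density in dimension $m\geq 3$, this has order $n^{-1/m}$ \cite{dudley,weed}, and the full observable covariance converges no faster. Stability of the principal observables themselves is left open in \cite{kmo}, and their generic uniqueness is supported there by experiments.

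This paper treats these questions for the first principal observable. We assume that $X$ is a closed connected Riemannian manifold or a convex body, of dimension $m\geq 2$, that $d$ is the geodesic distance, and that $\mu$ has a continuous positive density. We assume no smoothness of the density and no analogue of a spectral gap. The rate that emerges is
\begin{equation} \label{E:rate}
a_n(m) :=
\begin{cases}
n^{-1/2}, & m\leq 4,\\
n^{-1/2}\log n, & m=5,\\
n^{-2/(m-1)}, & m\geq 6.
\end{cases}
\end{equation}
Theorem \ref{T:upper} shows that $\E|\lambda(\mu_n)-\lambda(\mu)| = O(a_n(m))$. It gives the same bound for the expected {\em variance deficit} $\lambda(\mu)-\sigma_\mu^2(\hat\phi_n)$, where $\hat\phi_n$ is the empirical principal observable extended to $X$ as a signed distance function. For $m\geq 6$ and every such density, Theorem \ref{T:lower} shows that $n^{-2/(m-1)}$ is the exact order of the bias of $\lambda(\mu_n)$ and the local minimax rate for the deficit. Accuracy $\epsilon$ therefore takes on the order of $\epsilon^{-(m-1)/2}$ samples, fewer than the square root of the number $\epsilon^{-m}$ needed for the covariance. Theorem \ref{T:unique} proves uniqueness up to sign, and stability, for a residual set of densities. For those densities, $\sqrt n\,(\lambda(\mu_n)-\lambda(\mu))$ has a centered normal limit precisely when $m\leq 4$ (Theorem \ref{T:clt}).

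Two effects account for the exponent. A principal observable is the signed distance to its nodal set, so its square is semiconcave. This alone improves $1/m$ to $2/m$, for arbitrary measures on $X$. In addition, on any cube that avoids the nodal set, a distance function is determined by its values on the boundary of the cube. This removes one dimension, but only if the nodal set is small, and the set in question is random and depends on the whole sample. We prove that it has dimension close to $m-1$ at all scales slightly above the sample spacing. To do so, we show that its blow-ups solve a local variational problem in $\real^m$, for which we derive a monotonicity formula.

For graphs, $\lambda$ is the spread constant of Alon, Boppana and Spencer \cite{abs}, who already related its maximizers to distance functions. Its computation is studied in \cite{naor,farhadi}, and rigidity theorems for it appear in \cite{nakajima} under the name observable variance. Recent work uses observables to compare measures \cite{santos}. We know of no earlier sampling rate for $\lambda$ on manifolds beyond the one given by Wasserstein stability. The closest statistical results concern optimal transport with smooth costs. There, semiconcavity and Bronshtein's entropy bound \cite{bronshtein} give the rate $n^{-2/m}$ \cite{chizat,manole}, and limit laws in dimension at most three \cite{hkms}. We borrow that strategy, together with the observation of \cite{hsm} that a $c$-transform inherits the entropy of the class to which it is applied. In \cite{hsm}, the lower dimension comes from the support of one of the measures. Here the measure has full support and the lower dimension has to be extracted from the maximization. Our blow-up argument is patterned on Federer's dimension reduction \cite{federer,simon}.

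\paragraph{Organization.} Section \ref{S:distance} fixes the setting and defines the estimator. Section \ref{S:nodal} bounds the size of nodal sets. The convergence rates are proved in Section \ref{S:rates} and the lower bounds in Section \ref{S:lower}. Section \ref{S:unique} covers uniqueness, stability and limit laws, and Section \ref{S:summary} lists what remains open. Two technical proofs are deferred to the appendix.

%---------------------------

\section{Principal Observables as Signed Distance Functions} \label{S:distance}

From now on, $m\geq2$ and $X$ is either a closed, connected, smooth Riemannian $m$-manifold or a compact convex subset of $\real^m$ with nonempty interior. In the first case we set $M=X$ and $\partial X=\emptyset$. In the second, we place $X$ isometrically in a large flat torus $M$. We write $D$ for the diameter of $X$, $d_A$ for the distance to a set $A$, and $N(A,t)$ for the least number of balls of radius $t$ that cover $A$. Balls in $X$ of radius $t\leq 1$ have volume comparable to $t^m$, and $N(\partial X,t)\leq Ct^{1-m}$. We abbreviate $\int f\,d\nu$ to $\nu f$, and $f^\pm = \max\{\pm f,0\}$.

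A probability measure $\mu$ on $X$ is {\em regular} if it has a continuous, strictly positive density $\rho$. Unless stated otherwise, $\mu$ is regular, and the constants $c,C>0$ depend only on $X$ and $\mu$. We denote by $\N(\mu,\epsilon)$ the set of probability measures $\nu\ll\mu$ with $|d\nu/d\mu-1|\leq\epsilon$. The empirical measure of $n\geq2$ independent draws from $\nu$ is $\nu_n$.

Fix finitely many closed unit coordinate cubes whose interiors cover $M$. We use the standard semiconcavity of the squared distance \cite[Chapter 10]{villani}: if $x$ and $x+y$ lie in one of these cubes and $z=\exp_x v$ with $|v|_x=d(x,z)$, then
\begin{equation} \label{E:semi}
d(x+y,z)^2\leq d(x,z)^2-2\langle v,y\rangle_x+C|y|^2 .
\end{equation}
Hence, for every nonempty closed $A\subseteq M$, the function $d_A^2$ is semiconcave with constant $C$ in these coordinates. On subcubes where $d_A\geq t$, the function $d_A$ is semiconcave with constant $C/t$.

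\subsection{Saturation}

For a continuous $g\colon X\to\real$ with nonempty {\em nodal set} $Z=g^{-1}(0)$, define the {\em saturation} of $g$ by
\begin{equation}
g^\circ := \sign(g)\, d_Z .
\end{equation}
It is 1-Lipschitz because a geodesic between points of opposite sign meets $Z$. We call $g$ {\em saturated} if $g=g^\circ$.

\begin{lemma} \label{L:saturation}
Let $g$ be a first principal observable of a probability measure $\nu$ on $X$. Then $\nu(fg)\leq\nu g^2$ for all $f\in O(X)$, and $g^\circ=g$ on the support of $\nu$.
\end{lemma}

\begin{proof}
Since $\nu g=0$, we have $\nu(fg)\leq\sigma_\nu(f)\sigma_\nu(g)\leq\nu g^2$. The nodal set is nonempty because $X$ is connected, and $|g|\leq d_Z$ gives $g^\circ g\geq g^2$. Taking $f=g^\circ$ shows that equality holds on the support of $\nu$.
\end{proof}

\begin{definition}
An {\em empirical principal observable} $\hat\phi_n$ is a saturated first principal observable of $\nu_n$ on $X$, chosen measurably.
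\end{definition}

To obtain $\hat\phi_n$, compute a first principal observable of the finite sample, extend it to a 1-Lipschitz function on $X$ (for instance, by the McShane--Whitney rule of \cite{kmo}), and saturate. By Lemma \ref{L:saturation}, the last step does not change the values at the sample points.

\subsection{Transport Rays}

Let $\phi$ be a first principal observable of a regular measure $\mu$. It is saturated, by Lemma \ref{L:saturation}. Let $Z$ be its nodal set and $\pi\colon X\to Z$ a Borel choice of nearest point. Almost every $x\notin Z$ is a point of differentiability of $d_Z$, and so is joined to $Z$ by a unique shortest geodesic. The next lemma is the familiar mass balance along transport rays (cf.\,\cite{feldman,klartag}).

\begin{lemma} \label{L:rays}
There is a measure $\gamma$ on $X\times X$, with marginals $\phi^+\mu$ and $\phi^-\mu$, such that for $\gamma$-almost every $(x,y)$ the function $\phi$ decreases at unit speed along a shortest geodesic from $x$ to $y$, and this geodesic crosses $Z$ at $\pi(x)=\pi(y)$. In particular, for every bounded Borel function $v$ on $Z$,
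\begin{equation} \label{E:balance}
\mu\big(\phi\cdot (v\circ\pi)\big)=0 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{L:saturation}, $\phi$ maximizes $f\mapsto \mu(f\phi^+)-\mu(f\phi^-)$ on $O(X)$. Kantorovich--Rubinstein duality \cite{villani} gives a coupling $\gamma$ concentrated on pairs with $\phi(x)-\phi(y)=d(x,y)$. A shortest geodesic joining such a pair crosses $Z$ at distance $\phi(x)$ from $x$ and $|\phi(y)|$ from $y$. The crossing point is thus nearest to both, and nearest points are almost everywhere unique. The left side of \eqref{E:balance} equals $\int \big(v(\pi(x))-v(\pi(y))\big)\,d\gamma=0$.
\end{proof}

%---------------------------

\section{The Size of the Nodal Set} \label{S:nodal}

An empirical measure resembles $\mu$ only above a certain scale, which we quantify as follows.

\begin{definition}
A probability measure $\nu$ is {\em $(\theta,r)$-close} to $\mu$ if $X$ has a finite Borel partition into sets $P$ of diameter at most $r$ such that $|\nu(P)-\mu(P)|\leq\theta\mu(P)$.
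\end{definition}

\begin{theorem} \label{T:cover}
Let $\mu$ be regular and $m-1<s<m$. There are $\theta\in(0,1/2]$ and $K<\infty$ with the following property. If $\nu$ is $(\theta,r)$-close to $\mu$ and $Z$ is the nodal set of a saturated first principal observable of $\nu$, then
\[
N(Z,t)\leq Kt^{-s} \quad\text{for all } r\leq t\leq 1 .
\]
\end{theorem}

We first study the functions that arise as blow-ups.

\subsection{Local Maximizers}

\begin{definition}
A {\em local maximizer} is a 1-Lipschitz function $u\colon\real^m\to\real$ such that $u(0)=0$, $|u|$ is the distance to $u^{-1}(0)$, and $\int(f^2-u^2)\,dx\leq0$ for every 1-Lipschitz $f$ that agrees with $u$ outside a compact set.
\end{definition}

The zero function is not a local maximizer.

\begin{lemma} \label{L:limit}
On a sequence of balls exhausting $\real^m$, let $g_j$ be Riemannian metrics converging locally uniformly to the Euclidean metric, and $\nu_j$ measures converging vaguely to Lebesgue measure. Let $u_j$ be 1-Lipschitz for $g_j$, with $u_j(0)=0$. Suppose that, for each $R$ and all large $j$, $|u_j|$ agrees on $B_R$ with the $g_j$-distance to $u_j^{-1}(0)$, and that
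\[
\int (f^2-u_j^2)\,d\nu_j\leq o(1)
\]
uniformly over all $f$ that are 1-Lipschitz for $g_j$ and equal to $u_j$ outside $B_R$. Then a subsequence of $(u_j)$ converges locally uniformly to a local maximizer.
\end{lemma}

\begin{proof}
Let $u$ be a subsequential limit. Nearest zeros of $u_j$ accumulate at zeros of $u$, so $|u|$ is the distance to $u^{-1}(0)$. Let $f$ be 1-Lipschitz and equal to $u$ outside $B_{R/2}$. Since $\max\{f,u\}^2+\min\{f,u\}^2=f^2+u^2$, we may assume that $f\geq u$ or $f\leq u$, and by symmetry that $f\geq u$. For $0<\delta<1$, put
\[
f_j=\max\big\{u_j,\ (1-\delta)f-\delta(1+\textstyle\sup_{B_R}|f|)\big\} \ \text{ on } B_R,
\]
and $f_j=u_j$ elsewhere. For large $j$, we have $f_j=u_j$ near $\partial B_R$, and $f_j$ is 1-Lipschitz for $g_j$. Apply the hypothesis to $f_j$, let $j\to\infty$, and then let $\delta\to0$.
\end{proof}

Fix a local maximizer $u$, with nodal set $Z$ and nearest point map $\pi$, and let $U$ be the interior of the convex hull of $Z$. For $a\in Z$, define
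\begin{equation} \label{E:pq}
\begin{split}
q_a(x)&:=|x-a|^2-u(x)^2=\max_{z\in Z}\big(2(x-a)\cdot(z-a)-|z-a|^2\big),\\
p_a(x)&:=|\pi(x)-a|^2 .
\end{split}
\end{equation}
The function $q_a$ is Asplund's convex function \cite{asplund}. It is nonnegative, and $\nabla q_a=2(\pi-a)$ almost everywhere, whence
\begin{equation} \label{E:euler}
(x-a)\cdot\nabla q_a=q_a+p_a .
\end{equation}
If $a\in U$, then $q_a(x)\to\infty$ as $|x|\to\infty$. In that case, with $k(t)=\max\{1-t,0\}$, we set
\begin{equation}
\Theta_a(r):=r^{-m}\int k(q_a/r^2)^2\,dx .
\end{equation}

\begin{lemma}[Monotonicity] \label{L:monotone}
If $a\in Z$ and $\bar B(a,r)\subseteq U$, then
\begin{equation} \label{E:monotone}
-r\,\Theta_a'(r)=2r^{-m-2}\int\big(k(q_a/r^2)-k(p_a/r^2)\big)(p_a-q_a)\,dx ,
\end{equation}
and the integrand is nonnegative.
\end{lemma}

\begin{proof}
Let $V$ be a Lipschitz vector field with compact support $S\subseteq U$. For small $|t|$, the map $F_t=\mathrm{id}+tV$ is a homeomorphism. Let $u_t$ be the saturation of $u\circ F_t^{-1}$. Some polytope with vertices in $Z$ contains $S$ in its interior. If $|x|$ is large, one of its vertices is closer to $x$ than any point of $S$, so $u_t=u$ outside a fixed compact set. Wherever $x$ has a unique nearest point, the derivative at $t=0$ of $u_t(x)^2=\min_{z\in Z}|x-z-tV(z)|^2$ is $-2(x-\pi(x))\cdot V(\pi(x))$. Maximality and dominated convergence yield
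\begin{equation} \label{E:firstvar}
\int (x-\pi(x))\cdot V(\pi(x))\,dx=0 ,
\end{equation}
which is the self-consistency equation of Hastie and Stuetzle \cite{hastie}.

By scaling, assume that $a=0$ and $r=1$, and drop the subscripts. Integrating the divergence of $k(q)^2x$ and using \eqref{E:euler}, we get $m\int k(q)^2=2\int k(q)(q+p)$. Therefore
\[
\Theta'(1)=\int\big(4qk(q)-mk(q)^2\big)=2\int k(q)(q-p).
\]
Since $q-p=2\pi\cdot(x-\pi)$, equation \eqref{E:firstvar} with $V(z)=k(|z|^2)z$ says that $\int k(p)(q-p)=0$. Subtracting gives \eqref{E:monotone}. The integrand is nonnegative because $k$ is nonincreasing.
\end{proof}

\begin{proposition} \label{P:dimension}
The nodal set of a local maximizer has Hausdorff dimension at most $m-1$.
\end{proposition}

\begin{proof}
The set $Z\setminus U$ lies in the boundary of a convex set, so it suffices to consider $a\in Z\cap U$. At such points, $\Theta_a(0+)\in(0,\infty]$ exists by Lemma \ref{L:monotone}, and it is a Borel function of $a$.

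Suppose that $\Theta_a(0+)=\infty$. Then $r^{-m}\vol\{q_a\leq r^2\}\to\infty$, so there are points $x_r$ with $q_a(x_r)\leq r^2$ and $|x_r-a|/r\to\infty$ as $r\to0$. By \eqref{E:pq}, every $z\in Z\cap B(a,r)$ satisfies $(x_r-a)\cdot(z-a)\leq r^2$. Thus $B(a,r)\setminus Z$ contains a ball of radius $(1/2-o(1))r$. A set with this property at each of its points has dimension at most $m-1$, by Mattila's theorem on strongly porous sets \cite[Theorem 11.14]{mattila}.

Now suppose that the set where $\Theta_a(0+)<\infty$ has dimension greater than some $s>m-1$. Frostman's lemma and Egorov's theorem give a compact subset $E$ with $\Hd^s(E)>0$ on which $\Theta_a(r)\to\Theta_a(0+)$ uniformly. By the upper density theorem for Hausdorff content \cite[Section 3]{simon}, there are $a\in E$ and $r_j\to0$ with $\Hd^s_\infty(E\cap\bar B(a,r_j))\geq cr_j^s$. Pass to a subsequence so that $u(a+r_j\,\cdot)/r_j$ converges to a local maximizer $u_\infty$ (Lemma \ref{L:limit}), and the sets $r_j^{-1}(E-a)\cap\bar B_1$ converge in the Hausdorff metric to a set $E_\infty$. Then $\Hd^s_\infty(E_\infty)\geq c$, so $E_\infty$ contains $m+1$ affinely independent points.

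Let $b=\lim (a_j-a)/r_j$ be a point of $E_\infty$, with $a_j\in E$. For each $R$, uniform convergence gives $\Theta_{a_j}(0+)-\Theta_{a_j}(Rr_j)\to0$. The rescaled nearest point maps converge wherever the limiting nearest point is unique. Integrating \eqref{E:monotone} against $dr/r$ and applying Fatou's lemma, we see that for $u_\infty$ and the base point $b$ the integrand vanishes for almost every $(x,r)$. Hence $p_b=q_b$ almost everywhere. By \eqref{E:euler}, $q_b$ is homogeneous of degree two about $b$, so $u_\infty^{-1}(0)$ is a cone with vertex $b$. A cone with $m+1$ affinely independent vertices is invariant under all translations. Thus $u_\infty=0$, a contradiction.
\end{proof}

\subsection{Covering the Nodal Set}

\begin{proof}[\bf Proof of Theorem \ref{T:cover}]
Write $\ell(z)=\min\{1,d(z,\partial X)\}$, with $\ell=1$ if $\partial X=\emptyset$. We claim that some $\theta\leq 1/2$ has the following property. If $\nu$ and $Z$ are as in the theorem, $z\in Z$, and $r/\theta\leq t\leq\theta\ell(z)$, then $Z\cap\bar B(z,t)$ is covered by finitely many balls, centered at points $z_i$ of this set, whose radii satisfy
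\begin{equation} \label{E:step}
t_i\geq\theta t \quad\text{and}\quad \sum_i t_i^s\leq (t/2)^s .
\end{equation}

If not, take counterexamples $(\nu_j,\phi_j,r_j,z_j,t_j)$ with $\theta_j\to0$, where $\phi_j$ is the principal observable. Use normal coordinates at $z_j$, divide distances and $\phi_j$ by $t_j$, and divide $\nu_j$ by $\rho(z_j)t_j^m$. The boundary escapes to infinity and the metrics tend to the Euclidean metric. The measures tend to Lebesgue measure, since the rescaled cells have diameter at most $\theta_j$ and $\rho$ is uniformly continuous. Before rescaling, any observable $f$ that equals $\phi_j$ outside $B(z_j,Rt_j)$ satisfies
\[
\nu_j(f^2-\phi_j^2)\leq\big(\nu_j(f-\phi_j)\big)^2\leq C_R\,t_j^{2m+2},
\]
by maximality of the variance. Rescaling divides the left side by $\rho(z_j)t_j^{m+2}$. So Lemma \ref{L:limit} applies and produces a local maximizer $u$. By Proposition \ref{P:dimension}, $u^{-1}(0)\cap\bar B_1$ is covered by finitely many open balls with radii $\tau_i$ such that $\sum(3\tau_i)^s\leq2^{-s}$. For large $j$, these balls also cover the rescaled nodal set of $\phi_j$ in $\bar B_1$, and $\tau_i\geq\theta_j$. Discard those that miss this set, recenter the others on it, and triple their radii. This gives \eqref{E:step}, a contradiction that proves the claim.

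Fix $\tau$ with $2r/\theta\leq\tau\leq\theta$, and allow constants to depend on $s$ and $\theta$. The points of $Z$ with $\theta\ell(z)<\tau$ are covered by $C\tau^{1-m}$ balls of radius $\tau$. For each $t=2^{-j}\theta\geq\tau/2$, the points of $Z$ with $t\leq\theta\ell(z)<2t$ are covered by $Ct^{1-m}$ balls of radius $t$ centered at such points. As $s>m-1$, the $s$th powers of all these radii $t$ have sum at most $C$. Apply the claim repeatedly to every ball of radius greater than $\tau$. This is legitimate because \eqref{E:step} implies $t_i\leq t/2\leq\theta\ell(z_i)$. The sum of $s$th powers never increases, and the process ends with radii in $[\theta\tau,\tau]$. Hence $N(Z,\tau)\leq C\tau^{-s}$. The remaining scales in $[r,1]$ are handled by enlarging the constant.
\end{proof}

%---------------------------

\section{Convergence Rates} \label{S:rates}

\begin{theorem} \label{T:upper}
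Let $\mu$ be regular, and let $a_n(m)$ be as in \eqref{E:rate}. There are $\epsilon_0\in(0,1)$ and $C$ such that, for all $\nu\in\N(\mu,\epsilon_0)$ and $n\geq2$, any empirical principal observable $\hat\phi_n$ of a sample from $\nu$ satisfies
\[
\E\,|\lambda(\nu_n)-\lambda(\nu)|+\E\big[\lambda(\nu)-\sigma_\nu^2(\hat\phi_n)\big]\leq C\,a_n(m).
\]
\end{theorem}

We use two classical results. Bronshtein's theorem \cite{bronshtein} states that a uniformly bounded, uniformly Lipschitz class of concave functions on a $j$-dimensional cube has $\epsilon$-entropy $O(\epsilon^{-j/2})$ in the uniform norm. Subtracting a quadratic extends this to uniformly semiconcave classes.

For the second result, say that a uniformly bounded class $\mathcal F$ has {\em exponent $p$} if, for $0<\epsilon<1$, it is covered by $\exp(C\epsilon^{-p})$ brackets $\{f\colon l\leq f\leq u\}$ with $\|u-l\|_{L_2(\nu)}\leq\epsilon$. Chaining with brackets \cite{birge,vdvw} then gives
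\begin{equation} \label{E:chaining}
\Big(\E\sup_{f\in\mathcal F}|(\nu_n-\nu)f|^2\Big)^{1/2}\leq C'
\begin{cases}
n^{-1/2}, & p<2,\\
n^{-1/2}\log n, & p=2,\\
n^{-1/p}, & p>2,
\end{cases}
\end{equation}
where $C'$ depends only on $p$, $C$ and the uniform bound. Moreover, $\mathcal F$ is a Donsker class if $p<2$. (The second moment bound follows from the first moment bound, because the supremum has variance $O(1/n)$ by the Efron--Stein inequality.)

\subsection{Entropy of Distance Functions}

Fix $s=m-9/10$, and let $\theta$ and $K$ be given by Theorem \ref{T:cover}. Enlarge $K$ so that the conclusion also holds for $Z\cup\partial X$. For $0\leq r\leq1$ and $y\geq0$, let
\[
\chi_r(y):=\min\{y,\,2(y-r)^+\}.
\]
This function is nondecreasing in $y$ and 2-Lipschitz in each of $y$ and $r$. It vanishes for $y\leq r$ and equals $y$ for $y\geq2r$.

\begin{definition}
The class $\G$ consists of the functions $\chi_r\circ d_A$, where $0\leq r\leq1$ and $A\subseteq M$ is a nonempty closed set with $N(\partial A,t)\leq Kt^{-s}$ for all positive $t\in[r,1]$.
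\end{definition}

\begin{lemma} \label{L:entropy}
Uniformly over $\nu\in\N(\mu,1)$, the class $\{g^2\colon g\in\G\}$ has exponent $(m-1)/2$, and $\G$ has exponent $m-1$.
\end{lemma}

\begin{proof}
The second assertion follows from the first, since $(\sqrt u-\sqrt l)^2\leq u-l$ for $0\leq l\leq u$. For the first, it suffices to construct brackets of size $C\epsilon$ in $L_2(\vol)$ on one coordinate cube. Rounding $r$ up to a grid of mesh $\epsilon$ preserves the condition on $A$ and changes $g^2$ by at most $C\epsilon$. So we may fix $r$, at the cost of a factor $C/\epsilon$ in the number of brackets.

Call a dyadic subcube of side $t$ {\em rough} if it lies within distance $t$ of $\partial A$. On such a cube, $d_A\leq C_0t$ for some constant $C_0\geq1$. Starting from the unit cube, bisect rough cubes as long as their side exceeds $\max\{\epsilon^{3/7},r/C_0\}$. At most $Ct^{-s}$ cubes of side $t$ are produced. For each side $t$ that occurs, set
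\[
\eta_t:=\epsilon\,t^{-7/3}\leq C .
\]
We claim that, on a terminal cube $Q$ of side $t$, the function $g^2$ lies in one of $\exp(C\eta_t^{-(m-1)/2})$ brackets of uniform width $C\eta_tt^2$.

If $Q$ is rough, then either $t\leq r/C_0$ and $g=0$ on $Q$, or $t\leq\epsilon^{3/7}$ and $0\leq g^2\leq C\eta_tt^2$. If $Q$ is not rough, then either $Q\subseteq A$ and $g=0$ on $Q$, or $t\leq d_A\leq Ct$ on $Q$. The upper bound holds because $Q$ is the unit cube or has a rough parent. In this last case, a shortest geodesic from $x\in Q$ to $A$ crosses $\partial Q$, so
\begin{equation} \label{E:boundary}
d_A(x)=\min_{y\in\partial Q}\big(d_A(y)+d(x,y)\big).
\end{equation}
After $Q$ is rescaled to unit size, $d_A/t$ is bounded, Lipschitz and semiconcave with uniform constants. Apply Bronshtein's theorem to each of the $2m$ faces, which have dimension $m-1$. It shows that $d_A|_{\partial Q}$ is within $\eta_tt$ of one of $\exp(C\eta_t^{-(m-1)/2})$ fixed functions. The right side of \eqref{E:boundary} is nonexpansive in the boundary data, so the same is true of $d_A|_Q$. Composing with $\chi_r^2$ proves the claim.

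Combining these brackets over all terminal cubes gives a bracket of squared $L_2$ size at most
\[
C\sum_t t^{m-s}(\eta_tt^2)^2=C\epsilon^2\sum_t t^{9/10-2/3}\leq C\epsilon^2 ,
\]
where the sums run over dyadic $t\leq1$. Recording the subdivision takes a bounded number of bits per cube, and $\eta_t\leq C$. So the logarithm of the total number of brackets is at most
\[
C\sum_t t^{-s}\eta_t^{-(m-1)/2}=C\epsilon^{-(m-1)/2}\sum_t t^{(m-1)/6-1/10}\leq C\epsilon^{-(m-1)/2}. \qedhere
\]
\end{proof}

\subsection{Upper Bounds}

For probability measures $\nu,\nu'$ and a function $f$ with $\nu'f=0$, we have
\begin{equation} \label{E:identity}
\sigma^2_{\nu'}(f)-\sigma_\nu^2(f)=(\nu'-\nu)f^2+\big((\nu'-\nu)f\big)^2 .
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{T:upper}]
Let $\epsilon_0=\theta/3$ and $r=n^{-1/m}\log n$. We may assume that $n$ is large. The Voronoi cells of a maximal $(r/2)$-separated set partition $X$ into at most $Cn$ sets of diameter at most $r$ and $\nu$-measure at least $c(\log n)^m/n$. By the Chernoff bound, outside an event of probability $C/n$, each cell $P$ satisfies $|\nu_n(P)-\nu(P)|\leq\epsilon_0\nu(P)$. Then $\nu_n$ is $(\theta,r)$-close to $\mu$.

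Assume that this is the case, and write $f=\hat\phi_n$ and $Z=f^{-1}(0)$. On $X$, the function $f^\pm$ is the distance to $A_\pm=\{\pm f\leq0\}$, and $\partial A_\pm\subseteq Z\cup\partial X$. By Theorem \ref{T:cover}, $g_\pm:=\chi_r\circ d_{A_\pm}$ belongs to $\G$. Outside $W=\{|f|<2r\}$, we have $f=g_+-g_-$ and $f^2=g_+^2+g_-^2$. The cells that meet $W$ lie within $3r$ of $Z$, so $(\nu_n+\nu)(W)\leq Cr^{9/10}$. Thus \eqref{E:identity} gives
\begin{equation} \label{E:expansion}
\lambda(\nu_n)-\sigma_\nu^2(f)=(\nu_n-\nu)(g_+^2+g_-^2)+R_n,
\qquad
|R_n|\leq Cr^{29/10}+C\sup_{g\in\G}|(\nu_n-\nu)g|^2 .
\end{equation}
The term $r^{29/10}$ is $o(n^{-1/2})$ for $m\leq5$ and $o(n^{-2/(m-1)})$ for $m\geq6$. By Lemma \ref{L:entropy} and \eqref{E:chaining} with $p=\max\{m-1,3\}$,
\begin{equation} \label{E:means}
\E\sup_{g\in\G}|(\nu_n-\nu)g|^2\leq Cn^{-2/\max\{m-1,3\}} .
\end{equation}
The leading term in \eqref{E:expansion} is bounded using \eqref{E:chaining} with $p=(m-1)/2$. Altogether, $\Delta_n:=|\lambda(\nu_n)-\sigma^2_\nu(\hat\phi_n)|$ satisfies $\E\Delta_n\leq Ca_n(m)$.

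Finally, if $\phi$ is a fixed first principal observable of $\nu$, then
\[
\sigma^2_{\nu_n}(\phi)\leq\lambda(\nu_n)\leq\sigma^2_\nu(\hat\phi_n)+\Delta_n\leq\lambda(\nu)+\Delta_n .
\]
Since $\E|\sigma^2_{\nu_n}(\phi)-\lambda(\nu)|\leq Cn^{-1/2}$, both estimates follow.
\end{proof}

Without any hypothesis on the measure, the same method gives the rate for one dimension higher.

\begin{proposition} \label{P:free}
For every probability measure $\nu$ on $X$, the inequality of Theorem \ref{T:upper} holds with $a_n(m+1)$ in place of $a_n(m)$ and a constant that depends only on $X$.
\end{proposition}

\begin{proof}
By \eqref{E:semi} and Bronshtein's theorem, the class of all functions $d_A^2$ has exponent $m/2$. Hence the class of all $d_A$ has exponent $m$. Apply \eqref{E:chaining} and \eqref{E:identity} to bound $\E\Delta_n$, and conclude as above.
\end{proof}

\noindent
{\em Remark.} The covariance as a whole admits no such improvement. Let $\phi$ be a first principal observable of a regular $\mu$, let $S$ be the sample, and put $f=\min\{d_S,\phi^+\}$. The covariance of $\phi$ and $f$ is zero under $\mu_n$ and at least $cn^{-1/m}$ under $\mu$.

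%---------------------------

\section{Optimality Theorems} \label{S:lower}

\begin{theorem} \label{T:lower}
Let $\mu$ be regular.
\begin{enumerate}[\rm (i)]
\item If $m\geq4$, then $\E\lambda(\mu_n)\geq\lambda(\mu)+c\,n^{-2/(m-1)}$ for all large $n$.
\item If $m\geq6$ and $\epsilon>0$, there is $c_\epsilon>0$ such that, for all large $n$, every estimator $\hat f_n$ with values in $O(X)$, based on $n$ independent samples, satisfies
\[
\sup_{\nu\in\N(\mu,\epsilon)}\E_\nu\big[\lambda(\nu)-\sigma_\nu^2(\hat f_n)\big]\geq c_\epsilon\,n^{-2/(m-1)} .
\]
\end{enumerate}
\end{theorem}

The proof raises or lowers a principal observable by an amount of order $h^2$, independently on many bundles of rays of width $h$.

\subsection{Perturbations along Rays}

Fix a first principal observable $\phi$ of $\mu$, with $Z$ and $\pi$ as in Lemma \ref{L:rays}. Constants may now depend on $\phi$.

\begin{lemma} \label{L:tubes}
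For every small $h>0$, there are Borel sets $P_1,\ldots,P_J\subseteq Z$, at mutual distances at least $h$, such that the tubes $T_i=\pi^{-1}(P_i)$ satisfy
\[
\mu(T_i)\leq C_1h^{m-1} \quad\text{and}\quad \sum_i\mu(\phi^2\one_{T_i})\geq c_1 ,
\]
with $c_1,C_1>0$ independent of $h$.
\end{lemma}

\begin{proof}
Let $Z_\ell$ be the closed set of points $z$ that admit a unit speed geodesic $\alpha_z\colon[-\ell,\ell]\to X$ with $\alpha_z(0)=z$ and $\phi(\alpha_z(t))=t$. By Lemma \ref{L:rays}, we can fix $\ell>0$, smaller than the injectivity radius of $M$, such that $\phi^2$ has positive integral over $\pi^{-1}(Z_\ell)$. If $\pi(x)=z\in Z_\ell$ and $\pm\phi(x)>0$, then $d(x,\alpha_z(\mp\ell))\geq d(x,z)+\ell$. So the broken geodesic through $z$ is minimizing, and $x$ lies on the prolongation of $\alpha_z$ to $[-D,D]$.

The direction of $\alpha_z$ is a Lipschitz function of $z$ (cf.\,\cite{feldman}). Indeed, extend $\phi$ to a 1-Lipschitz function on $M$. It lies between $\ell-d(\cdot,\alpha_z(\ell))$ and $d(\cdot,\alpha_z(-\ell))-\ell$. In coordinates, it therefore equals $\langle\dot\alpha_z(0),y-z\rangle_z+O(|y-z|^2)$ near $z$, uniformly in $z$. Comparing these expansions at $z$ and $z'$ on a ball of radius $|z-z'|$ gives $|\dot\alpha_z(0)-\dot\alpha_{z'}(0)|\leq C|z-z'|$. Consequently, the preimage under $\pi$ of a subset of $Z_\ell$ of diameter at most $2h$ lies within $Ch$ of one geodesic of length $2D$. Its measure is at most $C_1h^{m-1}$.

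Partition $Z_\ell$ into the Voronoi cells of a maximal $h$-separated subset. Each cell is within distance $h$ of a bounded number of others. So the cells split into a bounded number of families whose members are at mutual distances at least $h$. Keep the family that carries the largest integral of $\phi^2$.
\end{proof}

\begin{lemma} \label{L:near}
For $0<\delta\leq1$, let $\omega_\delta(x)$ be the diameter of $\{z\in Z\colon d(x,z)\leq d_Z(x)+2\delta\}$. Then $\mu\,\omega_\delta\leq C\sqrt\delta$.
\end{lemma}

\begin{proof}
The argument is given in Appendix \ref{A:near}.
\end{proof}

Let $0<\eta\leq1$, let $h\leq1/2$ be small, and put $\delta=\eta h^2$. For each $\xi\in\{-1,1\}^J$, the function equal to $\xi_i\delta$ on $P_i$ is $2\eta h$-Lipschitz. Fix an extension $v_\xi\colon Z\to[-\delta,\delta]$ with the same Lipschitz constant.

\begin{lemma} \label{L:perturb}
For every probability measure $\nu$ on $X$ and every $\xi$,
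\begin{equation} \label{E:perturb}
\lambda(\nu)\geq\nu\phi^2+2\nu\big(\phi\cdot(v_\xi\circ\pi)\big)-4D\eta h\,\nu\omega_\delta-2(\nu\phi)^2-\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
f(x)=\begin{cases}
\min_{z\in Z}\big(v_\xi(z)+d(x,z)\big), & \phi(x)\geq0,\\
\max_{z\in Z}\big(v_\xi(z)-d(x,z)\big), & \phi(x)\leq0 .
\end{cases}
\]
Both expressions are 1-Lipschitz and equal $v_\xi$ on $Z$. As $X$ is geodesic, $f\in O(X)$. The difference $w=f-\phi$ satisfies $|w|\leq\delta$. A point $z$ that attains the extremum has $d(x,z)\leq d_Z(x)+2\delta$, and $w(x)$ lies between $v_\xi(z)$ and $v_\xi(\pi(x))$. Hence $|w-v_\xi\circ\pi|\leq2\eta h\,\omega_\delta$. Now use $|\phi|\leq D$ and
\[
\sigma_\nu^2(f)\geq\sigma_\nu^2(\phi)+2\nu(\phi w)-2\delta|\nu\phi|\geq\nu\phi^2+2\nu(\phi w)-2(\nu\phi)^2-\delta^2 . \qedhere
\]
\end{proof}

\subsection{The Bias of the Empirical Variance}

\begin{proof}[\bf Proof of Theorem \ref{T:lower}(i)]
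Take $h=n^{-1/(m-1)}$, and apply \eqref{E:perturb} to $\nu=\mu_n$, with $\xi_i=1$ if $\mu_n(\phi\one_{T_i})\geq0$ and $\xi_i=-1$ otherwise. These signs depend only on the samples that fall in $T=\bigcup_iT_i$. Conditionally on those samples, the others are distributed according to $\mu$ conditioned on $X\setminus T$. By \eqref{E:balance}, their expected contribution to the second term of \eqref{E:perturb} is zero. Restricting to the event that $T_i$ contains exactly one sample, and using $n\mu(T_i)\leq C_1$, we obtain
\[
\E\,\mu_n\big(\phi\cdot(v_\xi\circ\pi)\big)=\delta\sum_i\E|\mu_n(\phi\one_{T_i})|
\geq\delta\sum_i(1-\mu(T_i))^{n-1}\mu(|\phi|\one_{T_i})\geq c\,\delta .
\]
Together with Lemma \ref{L:near}, this gives
\[
\E\lambda(\mu_n)\geq\lambda(\mu)+(c\eta-C\eta^{3/2})h^2-C/n-h^4 .
\]
Fix a small $\eta$. Since $m\geq4$, the last two terms are $o(h^2)$.
\end{proof}

\subsection{The Minimax Bound}

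\begin{proof}[\bf Proof of Theorem \ref{T:lower}(ii)]
We may assume that $\epsilon\leq\epsilon_0$. Let $\kappa\in(0,1)$ be a constant to be chosen, and define $h$ by $C_1h^{m-1}=\kappa/n$. No constant below depends on $\kappa$. Put $b_i=\phi\one_{T_i}/D$ and
\[
\mu_\xi:=\Big(1+\epsilon\sum_i\xi_ib_i\Big)\mu .
\]
By \eqref{E:balance}, $\mu b_i=0$. Hence $\mu_\xi\in\N(\mu,\epsilon)$ and $\mu_\xi(T_i)=\mu(T_i)\leq\kappa/n$. Choose $\xi$ uniformly at random, and draw the sample from $\mu_\xi$.

We first bound $\E\lambda(\mu_\xi)$ from below. By \eqref{E:balance} and Lemma \ref{L:tubes},
\[
\mu_\xi\big(\phi\cdot(v_\xi\circ\pi)\big)=\frac{\epsilon\delta}{D}\sum_i\mu(\phi^2\one_{T_i})\geq c\,\epsilon\eta h^2 .
\]
Also, $\E\mu_\xi\phi^2=\lambda(\mu)$ and $\E(\mu_\xi\phi)^2\leq C\sum_i\mu(T_i)^2\leq Ch^{m-1}$. Taking $\eta$ to be a small multiple of $\epsilon^2$ in \eqref{E:perturb} and using Lemma \ref{L:near}, we get, for large $n$,
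\begin{equation} \label{E:prior}
\E\lambda(\mu_\xi)\geq\lambda(\mu)+c\,\epsilon^3(\kappa/n)^{2/(m-1)} .
\end{equation}

Next we bound what an estimator can achieve. Let $I$ be the set of indices of the tubes that contain a sample. Then $|I|\leq n$, and $I$ is independent of $\xi$ because the masses of the tubes do not depend on $\xi$. The likelihood involves only $(\xi_i)_{i\in I}$. So, given the sample and these signs, the other signs are still uniform, and the conditional mean of $\mu_\xi$ is
\[
\bar\mu=\Big(1+\epsilon\sum_{i\in I}\xi_ib_i\Big)\mu .
\]
The variance of a fixed function is concave in the measure. Therefore
\begin{equation} \label{E:posterior}
\E\,\sigma^2_{\mu_\xi}(\hat f_n)\leq\E\,\sigma^2_{\bar\mu}(\hat f_n)\leq\E\lambda(\bar\mu).
\end{equation}
The measure $\bar\mu$ is $(\theta,r)$-close to $\mu$ for every $r>0$. By Theorem \ref{T:cover}, the positive and negative parts of its first principal observables belong to $\G$. Writing $L(g)=\sum_{i\in I}\xi_i\,\mu(gb_i)$, we deduce from \eqref{E:identity} that
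\[
\lambda(\bar\mu)\leq\lambda(\mu)+2\sup_{g\in\G}|L(g^2)|+4\sup_{g\in\G}|L(g)|^2 .
\]
Given $I$, $L$ is a Rademacher process, and the Cauchy--Schwarz inequality gives
\[
\sum_{i\in I}\mu(gb_i)^2\leq\frac\kappa n\|g\|^2_{L_2(\mu)}
\quad\text{and}\quad
|L(g)|\leq\sqrt\kappa\,\|g\|_{L_2(\mu)} .
\]
For a class $\mathcal F$ of exponent $p>2$, use the first bound in Dudley's chaining inequality \cite{vdvw} down to the scale $n^{-1/p}$, and the second bound for the remainder. This yields
\[
\Big(\E\sup_{g\in\mathcal F}|L(g)|^2\Big)^{1/2}\leq C\sqrt\kappa\Big(n^{-1/p}+n^{-1/2}\int_{n^{-1/p}}^1t^{-p/2}\,dt\Big)\leq C\sqrt\kappa\,n^{-1/p}.
\]
For $m\geq6$, both exponents in Lemma \ref{L:entropy} exceed $2$. Hence $\E\lambda(\bar\mu)\leq\lambda(\mu)+C\sqrt\kappa\,n^{-2/(m-1)}$. Combining this with \eqref{E:prior} and \eqref{E:posterior},
\[
\E\big[\lambda(\mu_\xi)-\sigma^2_{\mu_\xi}(\hat f_n)\big]\geq\big(c\,\epsilon^3\kappa^{2/(m-1)}-C\kappa^{1/2}\big)\,n^{-2/(m-1)} .
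\]
As $2/(m-1)<1/2$, the coefficient is positive for small $\kappa$. The supremum over $\nu$ is at least the average over $\xi$.
\end{proof}

%---------------------------

\section{Uniqueness, Stability and Limit Laws} \label{S:unique}

\subsection{Generic Uniqueness and Stability}

Let $\Phi(\mu)$ be the set of first principal observables of $\mu$. Identify regular measures with their densities and give them the uniform topology. They then form an open convex subset of a closed hyperplane in $C(X)$, and in particular a Baire space.

\begin{theorem} \label{T:unique}
For $\mu$ in a dense $G_\delta$ set of regular measures, $\Phi(\mu)=\{\phi,-\phi\}$ for a single function $\phi$. For such $\mu$, if probability measures $\nu^{(j)}$ converge weakly to $\mu$ and $\phi_j\in\Phi(\nu^{(j)})$, then $\min_\pm\|\phi_j\pm\phi\|_\infty\to0$. In particular, empirical principal observables almost surely converge uniformly to $\phi$, up to sign.
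\end{theorem}

Differentiating $\lambda$ with respect to the density only detects $\phi^2$. The following lemma rules out independent sign changes on different nodal domains.

\begin{lemma} \label{L:sign}
If $\mu$ is regular, $\phi,\psi\in\Phi(\mu)$ and $|\phi|=|\psi|$, then $\psi=\phi$ or $\psi=-\phi$.
\end{lemma}

\begin{proof}
The argument is given in Appendix \ref{A:sign}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:unique}]
In the definition of $\lambda$, we may restrict to observables with $\|f\|_\infty\leq D$. For each of them, the function
\[
\rho\mapsto\int f^2\rho-\Big(\int f\rho\Big)^2+D^2\vol(X)\int\rho^2
\]
is convex. Thus $\lambda(\rho)+D^2\vol(X)\int\rho^2$ is convex and continuous. By Mazur's theorem \cite[Theorem 1.20]{phelps}, a continuous convex function on an open convex subset of a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$ set. So the same holds for $\lambda$.

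Let $\mu$ be a point of differentiability and $\phi\in\Phi(\mu)$. The function $\nu\mapsto\sigma^2_\nu(\phi)$ touches $\lambda$ from below at $\mu$. Hence the derivative of $\lambda$ in a direction $\zeta$ with $\int\zeta=0$ is $\int\phi^2\zeta$. This determines $\phi^2$ up to a constant, which is fixed by $\mu\phi^2=\lambda(\mu)$. Lemma \ref{L:sign} now gives uniqueness.

For any regular $\mu$, weak convergence $\nu^{(j)}\to\mu$ implies that means and variances converge uniformly over observables \cite[Section 5]{kmo}. By the Arzel\`a--Ascoli theorem, every subsequence of $(\phi_j)$ has a further subsequence that converges uniformly, and the limit belongs to $\Phi(\mu)$. Therefore
\begin{equation} \label{E:consistent}
\min_{\psi\in\Phi(\mu)}\|\phi_j-\psi\|_\infty\to0 .
\end{equation}
This proves stability. The last assertion follows because $\mu_n\to\mu$ weakly almost surely.
\end{proof}

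\subsection{Limit Laws}

\begin{theorem} \label{T:clt}
Let $\mu$ be regular and $Y_n=\sqrt n\,(\lambda(\mu_n)-\lambda(\mu))$.
\begin{enumerate}[\rm (i)]
\item If $m\leq4$, then $Y_n$ converges in law to $\sup_{\phi\in\Phi(\mu)}\mathbb G(\phi^2)$, where $\mathbb G$ is the centered Gaussian process with covariance $\mu(fg)-\mu f\,\mu g$. If $\Phi(\mu)=\{\pm\phi\}$, the limit is a centered normal law with variance $\sigma_\mu^2(\phi^2)>0$.
\item If $m=5$, every subsequential limit law of $Y_n$ has strictly positive mean.
\item If $m\geq6$, then $Y_n\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{L:entropy}, $\mathcal F=\{g^2+\tilde g^2\colon g,\tilde g\in\G\}$ is a Donsker class. By Theorem \ref{T:cover}, $\phi^\pm\in\G$ and $\phi^2\in\mathcal F$ for all $\phi\in\Phi(\mu)$. Let $S_n=\sup_{\phi\in\Phi(\mu)}\sqrt n\,(\mu_n-\mu)\phi^2$. The inequality $\lambda(\mu_n)\geq\mu_n\phi^2-(\mu_n\phi)^2$ and \eqref{E:means} give $Y_n\geq S_n-o_P(1)$. Conversely, \eqref{E:expansion} and \eqref{E:means} give, with probability tending to one,
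\[
Y_n\leq\sqrt n\,(\mu_n-\mu)(g_+^2+g_-^2)+o_P(1).
\]
By \eqref{E:consistent}, the uniform distance from $g_+^2+g_-^2$ to $\{\phi^2\colon\phi\in\Phi(\mu)\}$ tends to zero. Asymptotic equicontinuity of the empirical process on $\mathcal F$ then yields $Y_n\leq S_n+o_P(1)$. The continuous mapping theorem identifies the limit of $S_n$. The variance is positive because $\phi^2$ is continuous and nonconstant.

(ii) and (iii). Changing one sample changes $\lambda(\mu_n)$ by at most $C/n$. So the variances of $Y_n$ are bounded, by the Efron--Stein inequality. By Theorem \ref{T:lower}(i), $\E Y_n\geq c\,n^{1/2-2/(m-1)}$ for large $n$, which proves (iii). If $m=5$, a subsequence that converges in law has bounded means, and hence is bounded in $L_2$. Its means converge to the mean of the limit, which is therefore at least $c$.
\end{proof}

%---------------------------

\section{Summary and Discussion} \label{S:summary}

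\paragraph{Summary.} For continuous positive densities on closed connected manifolds and convex bodies, the first principal observable is generically unique and stable. Its variance converges at the parametric rate up to dimension four. From dimension six on, the empirical variance overshoots on average by an amount of exact order $n^{-2/(m-1)}$, and the saturated empirical principal observable is locally minimax for the variance deficit, up to a constant factor. In dimension five, the upper and lower bounds on the bias differ by a logarithm.

\paragraph{Perspectives.} We have not treated higher principal observables. Their orthogonality constraints introduce Lagrange multipliers, and the local comparison behind Theorem \ref{T:cover} is no longer available in the same form. The deficit bounds are proved for the saturated extension only, and we do not claim that they are optimal when $m\leq5$. We also give no rate for $\hat\phi_n$ in a norm, which would call for a quantitative form of uniqueness. Finally, for $m\geq 6$, Proposition \ref{P:free} and Theorem \ref{T:lower} place the minimax deficit over all probability measures on $X$ between the orders $n^{-2/(m-1)}$ and $n^{-2/m}$. Closing that gap appears to require understanding how large the nodal set of an irregular measure can be.

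%---------------------------

%---------------------------

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{L:near}} \label{A:near}

Related estimates for the subdifferentials of a convex function appear in \cite{carlier}.

\begin{proof}[Proof of Lemma \ref{L:near}]
We may assume that $\delta$ is small. Take a smooth partition of unity subordinate to the interiors of the coordinate cubes. Let $\zeta$ be one of its members and $x$ a point of its support. Put $F=d_Z^2$, and define $\omega_\delta$ on all of $M$ by the same formula. Let $z=\exp_xv$ and $z'=\exp_xv'$ belong to the set that defines $\omega_\delta(x)$, where $v$ and $v'$ correspond to shortest geodesics. Both squared distances from $x$ are at most $F(x)+C\delta$.

Let $y_i=\sqrt\delta\,e_i$, where $e_i$ is the $i$th coordinate vector. Apply \eqref{E:semi} to $z$ with the increment $\pm y_i$ and to $z'$ with the increment $\mp y_i$, and add. This gives
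\[
2\,|\langle v-v',y_i\rangle_x|\leq C\delta-\big(F(x+y_i)+F(x-y_i)-2F(x)\big).
\]
The exponential map is uniformly Lipschitz on bounded sets, so $d(z,z')\leq C|v-v'|$. Hence
\[
\sqrt\delta\,\omega_\delta(x)\leq C\sum_{i=1}^m\Big(C\delta-\big(F(x+y_i)+F(x-y_i)-2F(x)\big)\Big).
\]
Multiply by $\zeta$ and integrate with respect to Lebesgue measure in the chart. After the second differences are transferred from $F$ to $\zeta$, the right side is $O(\delta)$. Since $\mu$ has bounded density, summing over the partition proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{L:sign}} \label{A:sign}

\begin{proof}[Proof of Lemma \ref{L:sign}]
The open sets $A=\{\phi\psi>0\}$ and $A'=\{\phi\psi<0\}$ partition $X\setminus Z$. Suppose that both are nonempty. Note that $\phi\one_A=(\phi+\psi)/2$ has mean zero. We construct an observable with larger variance than $\phi$.

Let $\gamma$ be the coupling of Lemma \ref{L:rays} for $\phi$. For almost every $w\in A$ with $\phi(w)>0$, the shortest geodesic from $w$ to $Z$ is unique. By Lemma \ref{L:rays} applied to both $\phi$ and $\psi$, both functions are negative on its continuation just beyond $Z$. Thus the continuation enters $A$. It follows that, for $\gamma$-almost every $(w,w')$ with $w\in A$,
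\begin{equation} \label{E:stay}
\text{the geodesic from $w$ to $w'$ lies in $A\cup\{\pi(w)\}$.}
\end{equation}

We claim that there is $\delta\in(0,1)$ such that, for $0<t\leq\delta$,
\begin{equation} \label{E:gap}
x\in A,\quad y\in A',\quad \phi(x)=t=-\phi(y)\quad\Longrightarrow\quad d(x,y)\geq(2+\delta)t .
\end{equation}
Otherwise there are such $x_j,y_j,t_j$ with $t_j\to0$ and $d(x_j,y_j)/t_j\to2$. Let $z_j\in Z$ lie on a shortest geodesic from $x_j$ to $y_j$. In normal coordinates at $z_j$, scaled by $1/t_j$, we may assume that $x_j\to e$ and $y_j\to-e$ for a unit vector $e$. The open balls in $X$ of radius $t_j$ about $x_j$ and $y_j$ are contained in $A$ and $A'$, respectively.

Fix a small $\beta>0$. Let $W_j\subseteq A$ be the ball in $X$ of radius $\beta t_j$ about the midpoint of $x_j$ and $z_j$. Consider any subsequential limit $(w,z)$, in the scaled coordinates, of pairs $(w_j,\pi(w_j))$ with $w_j\in W_j$. Then $|w-e/2|\leq\beta$, $|z-e|\geq1$ and $|w-z|\leq|w|$. Hence $e\cdot z\leq|z|^2/2$ and
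\[
|z|^2\leq2w\cdot z\leq e\cdot z+2\beta|z|\leq|z|^2/2+2\beta|z| ,
\]
so $|z|\leq4\beta$. The direction from $w$ to $z$ is $-e+O(\beta)$. The point at distance $\beta$ beyond $z$ on this line has norm at most $5\beta$ and $e$-component at most $-\beta+O(\beta^2)$. It therefore lies in the open unit ball about $-e$. In view of \eqref{E:stay}, for large $j$ the coupling $\gamma$ sends all the mass of $W_j$ into $B(z_j,6\beta t_j)$. Since $\phi\geq t_j/3$ on $W_j$, we obtain
\[
c\,\beta^mt_j^{m+1}\leq\int_{W_j}\phi\,d\mu\leq\int_{B(z_j,6\beta t_j)}|\phi|\,d\mu\leq C\beta^{m+1}t_j^{m+1} .
\]
This is false for small $\beta$, which proves \eqref{E:gap}.

For $t\leq\delta$, the function $\phi+\delta t\one_A$ is 1-Lipschitz on $\{|\phi|\geq t\}$. To see this, it suffices to consider $x\in A$ and $y\in A'$ in that set. A geodesic between them meets $Z$, so $d(x,y)\geq|\phi(x)|+|\phi(y)|$. This settles every case except $\phi(x)>0>\phi(y)$. In that case, apply \eqref{E:gap} to the first point of the geodesic where $\phi=t$ and the last point where $\phi=-t$. It gives $d(x,y)\geq\phi(x)-\phi(y)+\delta t$, as required.

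Extend this function to an observable on $X$, and truncate it between $\phi$ and $\phi+\delta t$. Write the result as $\phi+v$, so that $0\leq v\leq\delta t$ and $v=\delta t\one_A$ on $\{|\phi|\geq t\}$. As $t\to0$,
\[
|\mu(\phi v)|=\big|\mu\big(\phi\,(v-\delta t\one_A)\big)\big|\leq\delta t^2\,\mu(0<|\phi|<t)=o(t^2),
\]
whereas
\[
\sigma^2_\mu(v)\geq\delta^2t^2\,\mu(A\cap\{|\phi|\geq t\})\,\mu(A'\cap\{|\phi|\geq t\})=\delta^2t^2\big(\mu(A)\mu(A')-o(1)\big).
\]
Hence $\sigma_\mu^2(\phi+v)=\lambda(\mu)+2\mu(\phi v)+\sigma^2_\mu(v)>\lambda(\mu)$ for small $t$, a contradiction.
\end{proof}

\end{document}
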